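# A Sharp Reverse Inequality for Permutation-Invariant Spin Glasses at Zero Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Issa bounded the free energy of a permutation-invariant spin glass with $D$ species, on one side, by that of $D$ independent single-species models. We determine how far apart the two systems can be at zero temperature when every species ranges over the same, otherwise arbitrary, set of unit vectors.

For each covariance function $\xi$, we give an explicit constant $C(\xi)$ that bounds the ratio of the two expected ground state energies as these tend to infinity. We construct subsets of the hypercube on which the ratio approaches $C(\xi)$. For the bipartite model, $C(\xi)=(1+\sqrt2)/2$. The constant exceeds $1$ whenever the species interact, even if $\xi$ is convex. It is at most $\sqrt2$ for homogeneous $\xi$, whatever the degree and the number of species, while its supremum over mixed models is $\sqrt D$.

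## 1. Introduction

### 1.1. Preamble

Fix an integer $D\ge2$. Throughout, $\xi:\mathbb R^D\to\mathbb R$ is a nonzero, everywhere convergent power series with nonnegative coefficients and $\xi(0)=0$, invariant under permutations of its variables. We write $\mathbf 1=(1,\dots,1)$ and
$$\zeta(x)=\xi(x,\dots,x),\qquad \Xi(x_1,\dots,x_D)=\frac1D\sum_{d=1}^D\zeta(x_d).$$
Let $H_N$ be the centered Gaussian process on $(\mathbb R^N)^D$ with covariance $N\xi((\sigma_d\cdot\tau_d/N)_d)$. Given a reference probability measure $P_N$, its free energy is
$$\bar F_N(t)=-\frac1N\mathbb E\log\int\exp\Big(\sqrt{2t}H_N(\sigma)-t\,\mathbb E[H_N(\sigma)^2]\Big)\,dP_N(\sigma).\tag{1.1}$$
Let $\bar G_N(t)$ be the same quantity for $\Xi$. For $P_N=P_1^{\otimes N}$, Issa [11, Theorem 7.6] proved that
$$\limsup_{N\to\infty}\bar F_N(t)\le\lim_{N\to\infty}\bar G_N(t),\tag{1.2}$$
with no convexity assumption on $\xi$. When $P_1$ is permutation-invariant, he expressed the right side as a Parisi formula over scalar paths. He also showed that equality then holds if $\xi$ is convex, or under a differentiability hypothesis [11, Theorems 1.3 and 1.5].

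The comparison behind (1.2) is the pointwise inequality $\xi\le\Xi$ on $\mathbb R_+^D$, which does not involve the configuration space. We ask what converse holds on every configuration space.

A *configuration set* is a nonempty finite set of unit vectors in a Euclidean space. Let $H^\xi$ and $H^\zeta$ be centered Gaussian processes with covariances $\xi((\sigma_d\cdot\tau_d)_d)$ and $\zeta(\sigma\cdot\tau)$. We define
$$M(S_1,\dots,S_D)=\mathbb E\max_{S_1\times\dots\times S_D}H^\xi,\qquad M(S)=M(S,\dots,S),\qquad m(S)=\mathbb E\max_SH^\zeta .$$
If $S\subset N^{-1/2}\{-1,1\}^N$ and $P_N$ is uniform on $(\sqrt NS)^D$, comparing each partition function with its largest term gives
$$\Big|\bar G_N(t)-\bar F_N(t)-\sqrt{2t/N}\,\big(M(S)-\sqrt D\,m(S)\big)\Big|\le D\log2.\tag{1.3}$$
The zero-temperature form of (1.2) is therefore
$$M(S)\ge\sqrt D\,m(S).\tag{1.4}$$
When all monomials of $\xi$ have even degree, (1.4) holds for every $S$ with no error term, by [11, Remark 7.4] and Slepian's lemma.

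### 1.2. Main results

For $r\in\mathbb R^D$ and $I\subset\{1,\dots,D\}$, let $r^I$ be the vector equal to $r$ on $I$ and to $1$ elsewhere. Let $\mathcal W$ be the set of $w\in\mathbb R_+^D$ for which there exists $r\in[0,1)^D$ such that
$$\sum_{d\in I}w_d\big(\zeta(1)-\zeta(r_d)\big)\le\xi(\mathbf 1)-\xi(r^I)\qquad\text{for every }I\subset\{1,\dots,D\}.\tag{1.5}$$
We set
$$C(\xi)=\frac1{\sqrt D}\sup_{w\in\mathcal W}\sum_{d=1}^D\sqrt{w_d}.$$

**Theorem 1.1.** *Let $\varepsilon>0$.*

1. *There exists $K=K(\xi,\varepsilon)$ such that every configuration set $S$, in any dimension, satisfies*
$$M(S)\le(C(\xi)+\varepsilon)\sqrt D\,m(S)+K.$$
2. *There exist $c>0$ and, for all large $N$, sets $S_N\subset N^{-1/2}\{-1,1\}^N$ such that $m(S_N)\ge c\sqrt N$ and*
$$M(S_N)\ge(C(\xi)-\varepsilon)\sqrt D\,m(S_N).$$

To describe the constant, let $\kappa=D\big(1-\xi(0,1,\dots,1)/\xi(\mathbf 1)\big)$. This is the average number of distinct variables in a monomial of $\xi$, weighted by the coefficients.

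**Theorem 1.2.**

1. *We have $1+(\sqrt\kappa-1)/D\le C(\xi)\le\sqrt D$. Moreover, $C(\xi)=1$ if and only if $\xi=\Xi$.*
2. *If $D=2$ and $\xi(x)=\frac\gamma2(x_1^2+x_2^2)+x_1x_2$ with $\gamma\ge0$, then*
$$C(\xi)=\frac12\left(1+\sqrt{\frac{2+\gamma}{1+\gamma}}\right).$$
3. *If $\xi$ is a homogeneous polynomial, then $C(\xi)\le\sqrt2$.*
4. *For every $D$, the supremum of $C(\xi)$ over $\xi$ is $\sqrt D$.*

The family in (2) is the BP+SK model of [11], which is convex for $\gamma\ge1$. By (1), $C(x_1x_2x_3x_4)\ge5/4$, so the bound in (3) cannot be lowered below $5/4$. By (1.3), whenever $\xi\ne\Xi$ there are subsets of the hypercube on which $\liminf(\bar G_N(t)-\bar F_N(t))>0$ for all large $t$.

The case $\gamma=0$ is a statement about Gaussian matrices.

**Corollary 1.3.** *For every $\varepsilon>0$ there exists $K$ such that the following holds. If $G$ is an $n\times n$ matrix of independent standard Gaussians and $S$ is a nonempty subset of the unit sphere of $\mathbb R^n$, then*
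$$\sqrt2\;\mathbb E\sup_{\sigma\in S}\sigma\cdot G\sigma\;\le\;\mathbb E\sup_{\sigma,\tau\in S}\sigma\cdot G\tau\;\le\;\Big(1+\frac1{\sqrt2}+\varepsilon\Big)\mathbb E\sup_{\sigma\in S}\sigma\cdot G\sigma+K.$$
*The number $1+1/\sqrt2$ cannot be replaced by a smaller one.*

The left inequality is (1.4), and infinite sets are handled through their finite subsets. The example $S=\{\sigma,-\sigma\}$ shows that $K$ is needed.

The sets in Theorem 1.1(2) are not products over the sites. A gap remains for independent sites if each species carries several Ising spins per site.

**Theorem 1.4.** *Let $\xi(x)=x_1x_2$. There exist $k\geq 1$, $c>0$ and $\Sigma\subset\{-1,1\}^k$ such that, for every $n\ge1$, the set $S_n=(kn)^{-1/2}\Sigma^n$ satisfies $M(S_n)\ge c\sqrt n$ and*
$$M(S_n)\ge1.07\cdot\sqrt2\,m(S_n).$$

Our examples lie outside the class of [11, Theorem 1.5], which has independent sites with one scalar spin per species. They do not decide the differentiability hypothesis made there.

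### 1.3. Motivations

Bates and Sohn [1] extended (1.2) to balanced models on the cube and the sphere, and noted that they knew no example where their bound is strict. On the full cube the bound is attained, as a consequence of the convexity results of [5, 10]. Nonconvex free energies have also been identified for spheres [6], for Ising spins in a field [4], and for general product measures [3].

These works compute limits for particular families of configuration spaces. For general sets, the best reverse of (1.4) that we know of comes from the Sudakov–Fernique inequality. When the overlaps are nonnegative, it gives the constant $\sqrt D$. For the bipartite model this is $M(S)\le2m(S)$, which also follows from Chevet's inequality [8]. Corollary 1.3 lowers $2$ to the optimal value $1+1/\sqrt2$, and Theorem 1.2(3) removes the dependence on $D$ for homogeneous models.

The extremal mechanism is easy to see in the bipartite model. Let $S$ be the union of a family of orthogonal vectors and a very small spherical cap, chosen so that both have the same large value of $m$. Their Gaussian widths are then close to $m$ and $m/\sqrt2$. Two species in the same part reach an energy of about $\sqrt2\,m$. If they break the symmetry and occupy different parts, the two widths add.

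For general $\xi$, the extremal set is a union of $D$ nearly regular simplices. On a product of regular simplices, $H^\xi$ is a nonhierarchical random energy model in the sense of Bolthausen and Kistler [2]. The main work is to prove that no other geometry does better. For this we use Mourrat's Hamilton–Jacobi bound [12], the convexity theorem of [3], Panchenko's synchronization [15], and Talagrand's majorizing measure theorem [16].

### 1.4. Organization of the paper

Section 2 recalls the enriched free energy. It bounds $M$ in terms of $D$ scalar paths, each of which can be dilated separately. Section 3 is deterministic. There we prove Theorem 1.2 and show that the best choice of dilations leads to the constraints (1.5). Section 4 constructs the paths and proves Theorem 1.1(1). The examples are in Section 5, which needs only the two Gaussian estimates stated at the start of Section 2.

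## 2. The enriched free energy

We use two Gaussian estimates repeatedly. The Sudakov–Fernique inequality says that, of two centered Gaussian processes, the one with larger $L^2$ increments has the larger expected maximum. Next, suppose each of $Z_1,\dots,Z_n$ is a maximum of finitely many jointly Gaussian centered variables of variance at most $s^2$. Gaussian concentration then gives
$$\mathbb E\max_{i\le n}|Z_i-\mathbb EZ_i|\le s\sqrt{2\log(2n)}.\tag{2.1}$$
In Sections 2 and 4, $N$ may tend to infinity along any sequence of integers. It is a scale parameter, unrelated to the ambient dimension.

### 2.1. Definitions and known results

Let $\mathfrak R$ be the Poisson–Dirichlet cascade whose overlap $\alpha\wedge\alpha'$ is uniform on $[0,1]$, as in [11, Section 2]. Let $\mathcal H$ be a Euclidean space and $P$ a nonzero finite measure on $\mathcal H^n$ with compact support. Let $\mathfrak q$ be a bounded, càdlàg, nondecreasing path from $[0,1)$ to the positive semidefinite $n\times n$ matrices, and let $\mathfrak q(1)$ be its limit at $1$. The cascade transform of $P$ is
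$$\Psi_P(\mathfrak q)=-\mathbb E\log\iint\exp\big(\sqrt2\,Y(\sigma,\alpha)-\mathfrak q(1)\cdot\sigma\sigma^*\big)\,dP(\sigma)\,d\mathfrak R(\alpha).$$
Here $\sigma\tau^*=(\sigma_i\cdot\tau_j)_{i,j\le n}$, and $Y$ is centered Gaussian with covariance $\mathfrak q(\alpha\wedge\alpha')\cdot\sigma\tau^*$. For step paths, $\Psi_P$ is given by the usual recursion [14, Theorem 2.9], which we write out in Lemma 2.6. In particular, it is additive over a product of systems with independent fields.

**Theorem 2.1** ([3, Theorem 1.1]). *Let $\mathcal H=\mathbb R$, let $n\ge1$, and let $\nu$ be a probability measure on the unit ball of $\mathbb R^n$. Then*
$$\mathfrak q\mapsto\sup_h\Big\{\Psi_{e^h\nu}(\mathfrak q)+\int h\,d\nu\Big\}$$
*is convex, where $h$ ranges over bounded measurable functions.*

**Theorem 2.2** ([12, Theorem 1.1], [7]). *Let $\mathcal H_N$ be Euclidean spaces, and let $P_N$ be a probability measure on the ball of radius $\sqrt N$ in $\mathcal H_N^D$. Let $H_N$ have covariance $N\tilde\xi(\sigma\tau^*/N)$, where $\tilde\xi$ is a convergent power series in the diagonal entries with nonnegative coefficients. Assume that $N^{-1}\Psi_{P_N}$ converges pointwise to $\psi$. Assume also that $\psi\ge\langle\mathfrak p,\cdot\rangle_{L^2}-J$, where $\mathfrak p$ is a nondecreasing path of positive semidefinite matrices with entries in $[-1,1]$. Then the free energy (1.1) satisfies*
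$$\liminf_{N\to\infty}\bar F_N(t)\ge t\int_0^1\tilde\xi(\mathfrak p(u))\,du-J.$$

In [12], the lower bound is $f(t,0)$, where $f$ solves $\partial_tf=\int\tilde\xi(\nabla f)$ with initial condition $\psi$. By [7], $f$ is a viscosity solution and the comparison principle holds. Comparing $f$ with the affine solution $\langle\mathfrak p,\mathfrak q\rangle_{L^2}+t\int\tilde\xi(\mathfrak p)-J$ gives the form above.

The theorem also applies along a subsequence $(N_j)$. For a missing value of $N$, take the largest $N_j\le\sqrt N$ and let $P_N$ be the product of $\lfloor N/N_j\rfloor$ copies of $P_{N_j}$. By additivity, the limit $\psi$ is unchanged.

The next statement combines the Ghirlanda–Guerra perturbation ([14, Theorem 3.2], [15, Section 3]), the positivity principle [14, Theorem 2.16], and synchronization [15, Theorem 4]. Its use with a cascade overlap comes from [13].

**Theorem 2.3** ([14, 15]). *For each $N$, let $\mu_N$ be a random finite measure on a countable set carrying two positive semidefinite kernels $R^1,R^2$ with unit diagonal. Let $(a_j,b_j,n_j)_{j\ge1}$ enumerate $(\mathbb Q\cap[0,\frac12])^2\times\mathbb N_{\geq 1}$. Let $h_j$ be independent centered Gaussian processes with covariances $(a_jR^1+b_jR^2)^{n_j}$, independent of $\mu_N$. Tilt $\mu_N$ by*
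$$\exp\Big(N^{1/3}\sum_j2^{-j}x_jh_j\Big).$$
*Assume that the logarithm of the total mass has variance $O(N)$, uniformly in $x\in[0,3]^{\mathbb N}$. Then one can choose $x=x^N\in[1,2]^{\mathbb N}$ with the following property. Under any limit of the averaged law of $(R^1,R^2)$ for two Gibbs samples, both coordinates are nonnegative and are nondecreasing functions of their sum.*

Let $\mathcal Q$ be the set of bounded, càdlàg, nondecreasing paths $[0,1)\to\mathbb R_+$. For a configuration set $A$, a point $z=(t,q)\in\mathbb R_+\times\mathcal Q$ and a function $h:A\to\mathbb R$, define
$$F_{N,A}(z;h)=t\zeta(1)+q(1)-\frac1N\mathbb E\log\sum_{\sigma\in A}\int e^{\sqrt{2Nt}H^\zeta(\sigma)+\sqrt{2N}Y(\sigma,\alpha)+Nh(\sigma)}\,d\mathfrak R(\alpha).$$
Here $Y$ has covariance $q(\alpha\wedge\alpha')\,\sigma\cdot\tau$ and is independent of $H^\zeta$. We omit $h$ when it vanishes.

This quantity is concave and nonincreasing in $h$, and it increases when $A$ shrinks. It satisfies $F_{N,A}(z;h+c)=F_{N,A}(z;h)-c$ for constants $c$. We also have (see [12, Section 3])
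$$F_{N,A}(0,0)=-\frac{\log|A|}N,\qquad|F_{N,A}(t,q)-F_{N,A}(t',q')|\le\zeta(1)|t-t'|+|q-q'|_{L^1}.\tag{2.2}$$

**Lemma 2.4.** *For every probability measure $\nu$ on $A$, the function*
$$F^\nu_{N,A}(z)=\sup_h\Big\{F_{N,A}(z;h)+\int h\,d\nu\Big\}$$
*is convex.*

*Proof.* Sending $h$ to $-\infty$ outside the support of $\nu$, we may assume that $\nu$ has full support. Identify $A$ with the canonical basis of $\mathbb R^A$, and consider the matrix path
$$\mathfrak q(u)=N\big(t\zeta(\sigma\cdot\tau)+q(u)\,\sigma\cdot\tau\big)_{\sigma,\tau\in A},$$
which is linear in $z$. We have $NF_{N,A}(z;h)=\Psi_{e^{h'}\nu}(\mathfrak q)$ with $h'=Nh-\log\nu$. The claim follows from Theorem 2.1. ∎

### 2.2. Dilating one species at a time

**Definition 2.5.** A *minorant* of $\psi:\mathcal Q\to\mathbb R$ is a pair $(p,J)\in\mathcal Q\times\mathbb R$ such that $p\le1$ and $\psi(q)\ge\langle p,q\rangle_{L^2}-J$ for every $q\in\mathcal Q$. We extend $p$ by the value $1$ on $[1,\infty)$.

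**Lemma 2.6.** *Assume that $F_{N,A_N}(0,\cdot)\to\psi$ pointwise, and let $(p,J)$ be a minorant of $\psi$. Then $J\ge0$, and $(p(\cdot/\lambda),J/\lambda)$ is a minorant of $\psi$ for every $\lambda\in(0,1]$.*

*Proof.* Taking $q=0$ gives $J\ge-\psi(0)\ge0$.

Let $\phi(y)=\log\sum_{\sigma\in A_N}e^{y\cdot\sigma}$ and let $g$ be a standard Gaussian vector. For $u,\Delta\ge0$, set
$$T_{u,\Delta}\chi(y)=\frac1u\log\mathbb E\exp\big(u\chi(y+\sqrt{2N\Delta}\,g)\big),$$
understood as an expectation when $u=0$. For $0=u_0<\dots<u_k$ and $\Delta_0,\dots,\Delta_k\ge0$, let
$$\Phi_N(u,\Delta)=N^{-1}T_{u_0,\Delta_0}\cdots T_{u_k,\Delta_k}\phi(0).$$
If $u_k<1$ and $q=\sum_i\Delta_i1_{[u_i,1)}$, the cascade recursion gives $F_{N,A_N}(0,q)=\sum_i\Delta_i-\Phi_N(u,\Delta)$. Step paths are dense, so $(p,J)$ is a minorant exactly when
$$\limsup_{N\to\infty}\Phi_N(u,\Delta)\le J+\sum_i\Delta_i\Theta_p(u_i),\qquad\text{where }\Theta_p(v)=v+\int_v^\infty(1-p),\tag{2.3}$$
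for all such data with $u_k<1$.

For $v\ge1$ and $\delta\geq 0$, Minkowski's inequality gives $T_{v,\delta}\phi\le\phi+Nv\delta$, while $\Theta_p(v)=v$. The operators $T$ are monotone and commute with the addition of constants. Hence (2.3) also holds without the restriction $u_k<1$.

Write $\chi_\lambda=\lambda^{-1}\chi(\lambda\,\cdot)$. Since $\lambda\le1$, we have $\phi\le\phi_\lambda$. Moreover, $T_{v,\delta}(\chi_\lambda)=(T_{v/\lambda,\lambda^2\delta}\chi)_\lambda$. Therefore
$$\Phi_N(u,\Delta)\le\lambda^{-1}\Phi_N(u/\lambda,\lambda^2\Delta).$$
We apply (2.3) to the right side and use $\lambda\Theta_p(v/\lambda)=\Theta_{p(\cdot/\lambda)}(v)$. This gives (2.3) for the dilated pair. ∎

Given pairs $(p_d,J_d)_{d\le D}$ and $\lambda\in(0,\infty)^D$, define
$$\mathcal B(\lambda)=\frac12\int_0^\infty\Big(\xi(\mathbf 1)-\xi\big(p_1(u/\lambda_1),\dots,p_D(u/\lambda_D)\big)\Big)du+\sum_{d=1}^D\frac{J_d}{\lambda_d}.\tag{2.4}$$

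**Proposition 2.7.** *Assume that, for each $d$, the functions $F_{N,A_{N,d}}(0,\cdot)$ converge pointwise to a function $\psi_d$ with minorant $(p_d,J_d)$. Then*
$$\limsup_{N\to\infty}N^{-1/2}M(A_{N,1},\dots,A_{N,D})\le\inf_{\lambda\in(0,\infty)^D}\mathcal B(\lambda).$$

*Proof.* Place the sets $A_{N,d}$ in mutually orthogonal subspaces of a Euclidean space $\mathcal H_N$. Let $P_N$ be uniform on $\prod_d\sqrt{N/D}\,A_{N,d}$, and let $\tilde\xi(a)=\xi(Da_{11},\dots,Da_{DD})$. Put $s_d=-\psi_d(0)=\lim N^{-1}\log|A_{N,d}|$.

All overlap matrices are diagonal, so the cascade fields of the species are independent. Thus
$$\lim_{N\to\infty}N^{-1}\Psi_{P_N}(\mathfrak q)=\sum_d\big(\psi_d(\mathfrak q_{dd}/D)+s_d\big).$$
Theorem 2.2, applied with $\mathfrak p=\operatorname{diag}(p_1,\dots,p_D)/D$, yields
$$\liminf_{N\to\infty}\bar F_N(t)\ge t\int_0^1\xi(p_1,\dots,p_D)+\sum_d(s_d-J_d).$$
Take $t=\beta^2/2$ and keep only the largest term of the partition function. We obtain
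$$\beta\limsup_{N\to\infty}N^{-1/2}M(A_{N,1},\dots,A_{N,D})\le\frac{\beta^2}2\int_0^\infty\big(\xi(\mathbf 1)-\xi(p_1,\dots,p_D)\big)+\sum_dJ_d.$$
Given $\lambda$, choose $\beta\ge\max_d\lambda_d$. By Lemma 2.6, we may replace $(p_d,J_d)$ by $(p_d(\beta\,\cdot/\lambda_d),\beta J_d/\lambda_d)$. The right side then becomes $\beta\mathcal B(\lambda)$. ∎

## 3. The optimal constant

On $[0,1]^D$, the function $\xi$ and its partial derivatives are nonnegative and nondecreasing in each variable. By symmetry, $\partial_d\xi(\mathbf 1)=\zeta'(1)/D$ and every variable occurs in $\xi$. In particular, $\xi(\mathbf 1)-\xi(r^I)>0$ when $r\in[0,1)^D$ and $I\ne\emptyset$.

Since $\xi(r^{\{d\}})\ge\zeta(r_d)$, we have $\mathcal W\subset[0,1]^D$. The function
$$\Gamma(e)=\sup_{w\in\mathcal W}\sum_de_d\sqrt{w_d},\qquad e\in\mathbb R_+^D,$$
is therefore Lipschitz and nondecreasing, and $\Gamma(\mathbf 1)=\sqrt D\,C(\xi)$.

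### 3.1. Optimizing the dilations

The next proposition passes from arbitrary paths to a single overlap value $r_d$ for each species.

**Proposition 3.1.** *For each $d$, let $J_d\ge0$ and let $p_d:\mathbb R_+\to[0,1]$ be nondecreasing and eventually equal to $1$. Set $a_d=\int_0^\infty(\zeta(1)-\zeta(p_d))$. Then*
$$\inf_{\lambda\in(0,\infty)^D}\mathcal B(\lambda)\le\Gamma\big(\sqrt{2J_1a_1},\dots,\sqrt{2J_Da_D}\big).$$

*Proof.* Replace $J_d$ by $J_d+\delta$. Extend $p_d$ by $0$ on the negative axis and convolve it with a smooth probability density supported in $[\delta,2\delta]$. These changes increase $\mathcal B$, and they change $a_d$ by at most $2\delta\zeta(1)$. Since $\Gamma$ is continuous, we may assume that $J_d>0$ and that $p_d$ is smooth and vanishes near $0$.

*Step 1.* We compute the minimum of $\mathcal B$.

We have $\mathcal B(\lambda)\ge c\lambda_d+J_d/\lambda_d$ for some $c>0$ and every $d$, so the minimum is attained at some $\lambda$. Write $y_d(u)=p_d(u/\lambda_d)$ and
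$$b_d=\int_0^\infty u\,\partial_d\xi(y(u))\,y_d'(u)\,du.$$
Integration by parts shows that the integral in (2.4) equals $\sum_db_d$. The condition $\partial_{\lambda_d}\mathcal B=0$ reads $b_d=2J_d/\lambda_d$. Setting $w_d=b_d/(\lambda_da_d)$, we get
$$\mathcal B(\lambda)=\sum_db_d=\sum_d\sqrt{2J_da_d}\,\sqrt{w_d}.$$

*Step 2.* We show that $w\in\mathcal W$.

By Fubini's theorem, the identity $b_d=w_d\lambda_da_d$ can be written as
$$\int_0^\infty\left[\int_s^\infty\partial_d\xi(y(u))\,y_d'(u)\,du-w_d\big(\zeta(1)-\zeta(y_d(s))\big)\right]ds=0.$$
The bracket vanishes when $y_d(s)=1$, and the set $\{y_d<1\}$ has positive measure. So the bracket is nonnegative at some $s_d$ with $r_d:=y_d(s_d)<1$.

Fix $I$. Let $\tilde y_d(u)=y_d(\max(u,s_d))$ for $d\in I$, and $\tilde y_d=1$ for $d\notin I$. The path $\tilde y$ is nondecreasing, goes from $r^I$ to $\mathbf 1$, and dominates $y$. Since $\nabla\xi$ is nondecreasing,
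$$\sum_{d\in I}w_d\big(\zeta(1)-\zeta(r_d)\big)\le\sum_{d\in I}\int_{s_d}^\infty\partial_d\xi(y)\,y_d'\le\int_0^\infty\nabla\xi(\tilde y)\cdot\tilde y'=\xi(\mathbf 1)-\xi(r^I).$$
This is (1.5). ∎

### 3.2. Values of the constant

A species confined to a small cap can always contribute $D^{-1/2}$, at no cost to the others.

**Lemma 3.2.** *For every $w\in\mathcal W$, we have $\sum_d\max(\sqrt{w_d},D^{-1/2})\le\Gamma(\mathbf 1)$.*

*Proof.* Let $r$ satisfy (1.5), let $E=\{d:w_d<1/D\}$, and fix $\eta\in(0,1)$. Set $w_d'=(1-\eta)\max(w_d,1/D)$. Let $r'$ equal $1-\delta$ on $E$ and $r$ elsewhere. We check (1.5) for $(w',r')$ when $\delta$ is small.

If $\emptyset\ne I\subset E$, the right side of (1.5) is $|I|\delta\zeta'(1)/D+O(\delta^2)$. The left side is $(1-\eta)|I|\delta\zeta'(1)/D+O(\delta^2)$.

If $I\not\subset E$, let $b=\xi(\mathbf 1)-\xi(r^{I\setminus E})>0$. The right side is at least $b$, and the left side is at most $(1-\eta)b+O(\delta)$.

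Hence $w'\in\mathcal W$, and we let $\eta\to0$. ∎

*Proof of Theorem 1.2.*

*Step 1.* We prove (1).

The upper bound follows from $\mathcal W\subset[0,1]^D$. Taking $r=0$ shows that $(\kappa/D,0,\dots,0)\in\mathcal W$, so Lemma 3.2 gives the lower bound. If $\xi\ne\Xi$, some monomial contains two distinct variables, and then $\kappa>1$. If $\xi=\Xi$, the constraint for $I=\{d\}$ gives $w_d\le1/D$, and so $C(\xi)=1$.

*Step 2.* We prove (2).

Here $\kappa=(2+\gamma)/(1+\gamma)$, so only the upper bound remains. With $v_d=(1+\gamma)w_d-\gamma/2$, the constraints become
$$v_d(1+r_d)\le1,\qquad\Lambda(r):=1-r_1r_2-v_1(1-r_1^2)-v_2(1-r_2^2)\ge0.$$
Let $g(v)=\sqrt{(v+\gamma/2)/(1+\gamma)}$. We must show that $g(v_1)+g(v_2)\le g(1)+g(1/2)$. As $v_d\le1$, this is clear unless $v_1,v_2>1/2$, which we now assume.

Set $\rho_d=1/v_d-1\in[0,1)$. The function $\Lambda$ is convex in each variable and is nonnegative somewhere in $[0,\rho_1]\times[0,\rho_2]$. It is therefore nonnegative at a corner. We have
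$$\Lambda(0,0)=1-v_1-v_2<0,\qquad\Lambda(\rho_1,\rho_2)=-(1-\rho_1)(1-\rho_2)<0.$$
Up to exchanging the species, it follows that $\Lambda(\rho_1,0)=\rho_1-v_2\ge0$. Then $\rho_1\in[1/2,1]$ and
$$g(v_1)+g(v_2)\le g\Big(\frac1{1+\rho_1}\Big)+g(\rho_1).$$
The right side is increasing in $\rho_1\in[1/2,1]$, because $g'$ varies by a factor of at most $\sqrt2$ on $[1/2,1]$ while $(1+\rho_1)^2\ge9/4$. Its value at $\rho_1=1$ is $g(1/2)+g(1)$.

*Step 3.* We prove (3).

Let $n$ be the degree of $\xi$, and normalize so that $\xi(\mathbf 1)=1$. Set $v_d=w_d(1-r_d^n)$. The constraints give $\sum_dv_d\le1$ and $v_d\le n(1-r_d)/D$. Since $1-r_d^n\ge nr_d^n(1-r_d)$,
$$w_d=v_d+\frac{v_dr_d^n}{1-r_d^n}\le v_d+\frac1D.$$
Thus $\sum_dw_d\le2$, and the Cauchy–Schwarz inequality gives $C(\xi)\le\sqrt2$.

*Step 4.* We prove (4).

For an integer $L\geq 2$, take
$$\xi(x)=\sum_{k=1}^DL^{-k}(x_1\cdots x_D)^{L^{3k}},\qquad r_d=\exp(-L^{1-3d}).$$
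Then
$$\zeta(1)-\zeta(r_d)\le\sum_{k=d}^DL^{-k}+D\sum_{k<d}L^{1+2k-3d}\le L^{-d}(1+D^2/L).$$
Keeping only the terms with $k\in I$ gives $\xi(\mathbf 1)-\xi(r^I)\ge(1-e^{-L})\sum_{d\in I}L^{-d}$. Hence $\mathcal W$ contains the vector with all coordinates equal to $(1-e^{-L})/(1+D^2/L)$. We let $L\to\infty$. ∎

## 4. The reverse inequality

We first treat sets with at most exponentially many points.

**Proposition 4.1.** *Let $A_{N,d}$ be configuration sets with $\log|A_{N,d}|\le LN$ for a fixed $L$, and let $e_d=\limsup N^{-1/2}m(A_{N,d})$. Then*
$$\limsup_{N\to\infty}N^{-1/2}M(A_{N,1},\dots,A_{N,D})\le\Gamma(e).$$

By Propositions 2.7 and 3.1, we need minorants for which $\sqrt{2J_da_d}$ is essentially at most $e_d$. We obtain them after cutting each set into a small number of pieces.

### 4.1. Cutting the configuration set

In [3], convexity is obtained by fixing the empirical measure of the spins. An arbitrary set has no such statistic, and we use an increment argument of the kind familiar from Szemerédi's regularity lemma.

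**Lemma 4.2.** *Let $Z\subset\mathbb R_+\times\mathcal Q$ be finite and let $L,\varepsilon>0$. There exists $K=K(\zeta,Z,L,\varepsilon)$ such that every configuration set $A$ with $\log|A|\le LN$ can be partitioned into at most $K$ sets $B$ satisfying*
$$F_{N,B}\Big(\frac{z_0+z_1}2\Big)\le\frac{F_{N,B}(z_0)+F_{N,B}(z_1)}2+\varepsilon\qquad\text{for all }z_0,z_1\in Z.\tag{4.1}$$

*Proof.* We drop the index $N$. Suppose that $B\subset A$ violates (4.1) at $z_0,z_1$. Consider the convex sets
$$\mathcal K_i=\{g\in\mathbb R^B:F_B(z_i;g)\ge F_B(z_i)\},\qquad i=0,1.$$

*Step 1.* We show that there exist $g_i\in\mathcal K_i$ with $g_0+g_1>2\varepsilon$ everywhere on $B$.

Otherwise, we can separate $\mathcal K_0+\mathcal K_1$ from the open orthant $(2\varepsilon,\infty)^B$. This gives a probability measure $\nu$ on $B$ such that $\int(g_0+g_1)\,d\nu\le2\varepsilon$ for all $g_i\in\mathcal K_i$. For every $h$, the function $h+F_B(z_i;h)-F_B(z_i)$ belongs to $\mathcal K_i$. Therefore
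$$F_B^\nu(z_0)+F_B^\nu(z_1)\le F_B(z_0)+F_B(z_1)+2\varepsilon.$$
By Lemma 2.4, $F_B^\nu$ is convex, and $F_B\le F_B^\nu$. So (4.1) holds at $z_0,z_1$, a contradiction.

*Step 2.* We split $B$ and iterate.

Let $B_0=\{g_0>\varepsilon\}$ and $B_1=B\setminus B_0$, so that $g_i>\varepsilon$ on $B_i$. If $B_i$ is nonempty, then
$$F_B(z_i)\le F_B(z_i;g_i)\le F_{B_i}(z_i)-\varepsilon.$$
At the other points of $Z$ we have $F_{B_i}\ge F_B$. Hence $\sum_{z\in Z}F_B(z)$ increases by at least $\varepsilon$ when $B$ is replaced by either nonempty part.

By (2.2), this sum stays in a bounded interval that depends only on $\zeta$, $Z$ and $L$. Starting from $A$ and splitting every set that violates (4.1), we obtain a binary tree of bounded depth. Its leaves form the required partition. ∎

### 4.2. Constructing the minorants

The next proof uses a tangent plane in the variables $(t,q)$, as in [3, Section 6].

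**Lemma 4.3.** *Assume that $F_{N,B_N}$ converges pointwise to a convex function $f:\mathbb R_+\times\mathcal Q\to\mathbb R$. For every $t>0$, the function $f(0,\cdot)$ has a minorant $(p,J)$ with*
$$J=t\int_0^1\zeta(p)-f(t,0).$$

*Proof.* Fix $k\geq 1$ and let $I_\ell=[\frac\ell{k+1},\frac{\ell+1}{k+1})$ for $0\le\ell\le k$. Let $\mathcal Q^k\subset\mathcal Q$ consist of the paths that are constant on each $I_\ell$. We identify such a path with its values $0\le q_0\le\dots\le q_k$.

Choose an interior point $(t_k,q^k)$ of $\mathbb R_+\times\mathcal Q^k$ at which the restriction of $f$ is differentiable, with $|t_k-t|+|q^k|_{L^\infty}\le1/k$.

*Step 1.* We show that there exists $p^k\in\mathcal Q$ with $p^k\le1$ such that
$$\partial_tf(t_k,q^k)=\int_0^1\zeta(p^k),\qquad\partial_{q_\ell}f(t_k,q^k)=\int_{I_\ell}p^k.\tag{4.2}$$

On $\mathcal Q^k$, we may use a cascade of depth $k$, whose overlap $\alpha\wedge\alpha'$ takes values in $\{0,\dots,k\}$. Add the perturbation of Theorem 2.3 with $R^1=\sigma\cdot\sigma'$ and $R^2=(\alpha\wedge\alpha')/k$. The perturbed free energy $\tilde F_N$ differs from $F_{N,B_N}$ by $O(N^{-1/3})$, uniformly in all parameters.

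The kernels $(a_j\sigma\cdot\sigma'+b_j\ell/k)^{n_j}$ have positive semidefinite increments in $\ell$. The whole Gaussian field is thus a sum of independent fields on $B_N$ attached to the vertices between the root and $\alpha$. The invariance properties of the cascade [14, Section 2.3 and Theorem 4.4] then have two consequences.

First, $\alpha\wedge\alpha'$ remains uniform on $\{0,\dots,k\}$ under the averaged Gibbs measure $\mathbb E\langle\cdot\rangle$.

Second, write the partition function with unnormalized cascade weights, and let $V$ be the sum of these weights. Given the Gaussians at the root, its logarithm has the law of $\log V$ plus an $O(\sqrt N)$-Lipschitz function of those Gaussians. Since $\log V$ has finite variance, the log-partition function with normalized weights has variance $O(N)$.

We may therefore choose $x^N$ as in Theorem 2.3, at the point $(t_k,q^k)$. Along a subsequence, $(\sigma\cdot\sigma',\alpha\wedge\alpha')$ converges in law to $(p^k(U),\lfloor(k+1)U\rfloor)$. Here $U$ is uniform on $[0,1)$, and $p^k$ is the quantile function of the limiting spin overlap, with values in $[0,1]$. Gaussian integration by parts gives
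$$\partial_t\tilde F_N=\mathbb E\langle\zeta(\sigma\cdot\sigma')\rangle,\qquad\partial_{q_\ell}\tilde F_N=\mathbb E\langle\sigma\cdot\sigma'\,1_{\{\alpha\wedge\alpha'=\ell\}}\rangle.$$
The function $t\zeta(1)+q_k-\tilde F_N$ is convex in the variables $\sqrt t,\sqrt{q_0},\sqrt{q_1-q_0},\dots,\sqrt{q_k-q_{k-1}}$. Hence $\nabla\tilde F_N$ converges to $\nabla f$ at $(t_k,q^k)$, which proves (4.2).

*Step 2.* We let $k\to\infty$.

By (4.2) and the convexity of $f$, every $q\in\mathcal Q^k$ satisfies
$$f(0,q)\ge f(t_k,q^k)-t_k\int_0^1\zeta(p^k)+\langle p^k,q-q^k\rangle_{L^2}.$$
By Helly's theorem, a subsequence of $(p^k)$ converges almost everywhere to some $p\in\mathcal Q$ with $p\le1$. Every $q\in\mathcal Q$ is the $L^1$ limit of its discretizations in $\mathcal Q^k$. We conclude using (2.2). ∎

*Proof of Proposition 4.1.* Pass to a subsequence realizing the upper limit in the conclusion. Let $(Z_j)$ be increasing finite sets whose union is dense in $\mathbb R_+\times\mathcal Q$, with the $L^1$ metric on paths. Apply Lemma 4.2 with $Z=Z_{j_N}$ and $\varepsilon=1/j_N$, where $j_N\to\infty$ so slowly that each $A_{N,d}$ is cut into at most $N$ pieces. By (2.1), there are pieces $B_{N,d}\subset A_{N,d}$ such that
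$$M(A_{N,1},\dots,A_{N,D})\le M(B_{N,1},\dots,B_{N,D})+O(\sqrt{\log N}).$$
By (2.2), along a further subsequence each $F_{N,B_{N,d}}$ converges pointwise to a Lipschitz function $f_d$. By (4.1), $f_d$ is midpoint convex, and hence convex.

Fix $t>0$, and let $(p_d,J_d)$ be the minorant given by Lemma 4.3. Bounding each term of the partition function by the largest one gives
$$f_d(t,0)\ge t\zeta(1)-\sqrt{2t}\,e_d-L.$$
With $a_d=\int_0^1(\zeta(1)-\zeta(p_d))$, this reads $J_d+ta_d\le\sqrt{2t}\,e_d+L$. As $J_d\ge0$, the arithmetic–geometric mean inequality gives
$$\sqrt{2J_da_d}\le e_d+L/\sqrt{2t}.$$
Propositions 2.7 and 3.1 now bound the upper limit by $\Gamma(e+L(2t)^{-1/2}\mathbf 1)$. We let $t\to\infty$. ∎

### 4.3. Removing the bound on the number of points

We replace small cells of $S$ by single points, together with a deterministic shift of the energy. A similar use of majorizing measures appears in [9].

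*Proof of Theorem 1.1(1).* It suffices to prove that
$$\limsup_{N\to\infty}\;\sup\big\{N^{-1/2}M(S):m(S)\le\sqrt N\big\}\le\Gamma(\mathbf 1).\tag{4.3}$$
Indeed, one then takes $N=\max(N_0,\lceil m(S)^2\rceil)$ with $N_0=N_0(\xi,\varepsilon)$ large.

Let $m(S)\le\sqrt N$, and fix a large integer $k$. The constants $c_0,c_1,\dots$ below depend only on $\xi$.

*Step 1.* We select a scale.

Since $|\zeta(x)|\le\zeta(1)|x|$ on $[-1,1]$, the canonical pseudometric $\varrho$ of $H^\zeta$ satisfies
$$\varrho(\sigma,\tau)^2\ge\zeta(1)\min(|\sigma-\tau|,|\sigma+\tau|)^2.$$
The majorizing measure theorem [16] gives partitions $\mathcal A_n$ of $S$ into at most $2^{2^n}$ cells such that, for every $\sigma$, the sum $\sum_n2^{n/2}\operatorname{diam}_\varrho\mathcal A_n(\sigma)$ is at most a universal constant times $m(S)$. Here $\mathcal A_n(\sigma)$ is the cell containing $\sigma$.

Cut each cell in two according to the sign of the scalar product with one of its points. We obtain partitions $\mathcal P_n$ such that, for Euclidean diameters,
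$$\log|\mathcal P_n|\le2^{n+1},\qquad\sum_n2^{n/2}\operatorname{diam}\mathcal P_n(\sigma)\le c_0\sqrt N.$$

Choose $n_0$ with $N\le2^{n_0}<2N$. For every $(\sigma_1,\dots,\sigma_D)\in S^D$, the pigeonhole principle gives $n\in[n_0,n_0+k)$ such that all the cells $\mathcal P_n(\sigma_d)$ have diameter at most
$$\delta_n:=Dc_0\sqrt N\,2^{-n/2}/k\le Dc_0/k.$$
For $0\le j\le k$, let $U_{n,j}$ be the union of the cells $P\in\mathcal P_n$ with
$$\operatorname{diam}P\le\delta_n,\qquad j\sqrt N/k\le m(P)<(j+1)\sqrt N/k.$$
The products $\prod_dU_{n,j_d}$ cover $S^D$, and there are at most $k(k+1)^D$ of them. By (2.1), one of the nonempty products, written $\prod_dU_d$, satisfies
$$M(S)\le M(U_1,\dots,U_D)+c_1\sqrt{\log k}.\tag{4.4}$$
Fix the corresponding $n$ and $j_1,\dots,j_D$. Let $A_d$ consist of one point, called the center, from each cell of $U_d$. Then $\log|A_d|\le2^{k+1}N$.

*Step 2.* We compare $U_d$ with $A_d$.

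Let $P_d$ be a cell of $U_d$. Overlaps within $P_d$ lie in $[1-\delta_n^2/2,1]$. For $k$ large and all $x_d$ in this interval,
$$\xi(\mathbf 1)-\xi(x)\le\frac{\zeta'(1)}D\sum_d(1-x_d)\le\frac{1+c_2\delta_n^2}D\sum_d\big(\zeta(1)-\zeta(x_d)\big).$$
The Sudakov–Fernique inequality gives
$$M(P_1,\dots,P_D)\le(1+c_2\delta_n^2)D^{-1/2}\sum_dm(P_d).$$
On $\prod_dP_d$, the difference between $H^\xi$ and its value at the centers has variance at most $\zeta'(1)\delta_n^2$. We apply (2.1) to the maxima of these differences, one for each product of cells. Since $\delta_n2^{n/2}=Dc_0\sqrt N/k$, we get
$$M(U_1,\dots,U_D)\le M(A_1,\dots,A_D)+\frac1{\sqrt D}\sum_d\frac{j_d\sqrt N}k+\frac{c_3\sqrt N}k.\tag{4.5}$$

For the single-species process, let $Z_P$ be $\max_PH^\zeta$ minus the value of $H^\zeta$ at the center of $P$. Then $\mathbb EZ_P=m(P)$, and $\max_{U_d}H^\zeta\ge\max_{A_d}H^\zeta+\min_PZ_P$, where $P$ ranges over the cells of $U_d$. Using (2.1) again,
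$$\sqrt N\ge m(U_d)\ge m(A_d)+\frac{j_d\sqrt N}k-\frac{c_4\sqrt N}k.\tag{4.6}$$

*Step 3.* Conclusion.

Combining (4.4), (4.5) and (4.6) yields
$$M(S)\le M(A_1,\dots,A_D)+\frac1{\sqrt D}\sum_d\big(\sqrt N-m(A_d)\big)+\frac{c_5\sqrt N}k+c_1\sqrt{\log k}.$$
Take a sequence of sets realizing the left side of (4.3). After extraction, $N^{-1/2}m(A_d)$ converges to some $e_d\in[0,1]$. By Proposition 4.1, the left side of (4.3) is at most
$$\sup_{w\in\mathcal W}\sum_d\Big(e_d\sqrt{w_d}+\frac{1-e_d}{\sqrt D}\Big)+\frac{c_5}k.$$
By Lemma 3.2, this is at most $\Gamma(\mathbf 1)+c_5/k$. We let $k\to\infty$. ∎

## 5. Sets on which the symmetry is broken

**Lemma 5.1.** *Let $r\in[0,1)$, $0<\delta<1-r$ and $0<s<\delta^2/4$. For all large $N$, there is a subset of $N^{-1/2}\{-1,1\}^N$ with $\lceil e^{sN}\rceil$ points such that $|\sigma\cdot\tau-r|\le\delta$ for any two distinct points $\sigma,\tau$.*

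*Proof.* Sample the points independently, with independent signs of mean $\sqrt r$. By Hoeffding's inequality, a given pair fails the condition with probability at most $2e^{-N\delta^2/2}$. By the union bound, with probability tending to one no pair fails. The points are then distinct, since $r+\delta<1$. ∎

We also use that the expected maximum of $n$ independent standard Gaussians is at most $\sqrt{2\log n}$, and is equivalent to it as $n\to\infty$.

### 5.1. The extremal sets

*Proof of Theorem 1.1(2).* Let $(w,r)$ satisfy (1.5), let $\ell_d=\zeta(1)-\zeta(r_d)$, and fix $\eta\in(0,1)$. Choose $0<\delta<\min_d(1-r_d)$ so small that $|x-r|_\infty\le\delta$ implies
$$\xi(\mathbf 1)-\xi(x^I)\ge(1-\eta)\big(\xi(\mathbf 1)-\xi(r^I)\big),\qquad|\zeta(x_d)-\zeta(r_d)|\le\eta\ell_d\tag{5.1}$$
for all $I$ and $d$. Choose $b>0$ so small that $s_d=b^2/(2\ell_d)<\delta^2/4$ for every $d$. Let $A_d$ be given by Lemma 5.1 with parameters $(r_d,\delta,s_d)$, and set
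$$S_N=A_1\cup\dots\cup A_D.$$

By the second inequality in (5.1), the Sudakov–Fernique inequality compares $H^\zeta$ on $A_d$ with independent Gaussians of variance $(1\pm\eta)\ell_d$. By (2.1), $m(S_N)=\max_dm(A_d)+O(1)$. Hence
$$b\sqrt{1-\eta}-o(1)\le N^{-1/2}m(S_N)\le b\sqrt{1+\eta}+o(1).$$

Now let $\sigma,\tau\in\prod_dA_d$ and $I=\{d:\sigma_d\ne\tau_d\}$. By (5.1) and (1.5),
$$\tfrac12\mathbb E\big(H^\xi(\sigma)-H^\xi(\tau)\big)^2\ge(1-\eta)\sum_{d\in I}w_d\ell_d.$$
So the increments of $H^\xi$ dominate those of $\sum_d\sqrt{(1-\eta)w_d\ell_d}\;g_{d,\sigma_d}$, where the $g_{d,\sigma_d}$ are independent standard Gaussians. This sum can be maximized one species at a time, which gives
$$N^{-1/2}M(S_N)\ge N^{-1/2}M(A_1,\dots,A_D)\ge b\sqrt{1-\eta}\sum_d\sqrt{w_d}-o(1).$$
We conclude by choosing $w$ nearly optimal and $\eta$ small. ∎

### 5.2. An example with independent sites

*Proof of Theorem 1.4.* Fix a small $\varepsilon>0$, and then $b>0$ with $b^2<\varepsilon^5$. Apply Lemma 5.1 in dimension $k$, with $\delta=\varepsilon^2$, to the two choices
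$$(r,s)=(0,b^2/2)\qquad\text{and}\qquad(r,s)=\big(1-\varepsilon,\,b^2/(4\varepsilon)\big).$$
Call the resulting sets $A_1$ and $A_2$, and let $\Sigma=\sqrt k\,(A_1\cup A_2)$. Below, $o(1)$ denotes a quantity that can be made arbitrarily small, uniformly in $n$, by taking $\varepsilon$ small and then $k$ large.

*Step 1.* We show that $M(S_n)\ge(1+2^{-1/2}-o(1))\,b\sqrt{kn}$.

Restrict species $d$ to $n^{-1/2}A_d^n$. The overlaps then satisfy $x_2\ge1-2\varepsilon$, so
$$1-x_1x_2=x_2(1-x_1)+(1-x_2)\ge(1-2\varepsilon)(1-x_1)+(1-x_2).$$
Let $\omega(A)=\mathbb E\max_{\sigma\in A}g\cdot\sigma$ be the Gaussian width. Comparison with a linear process gives
$$M(S_n)\ge\sqrt n\,\big(\sqrt{1-2\varepsilon}\;\omega(A_1)+\omega(A_2)\big).$$
Comparison with independent Gaussians gives $\omega(A_1)\ge(1-o(1))b\sqrt k$ and $\omega(A_2)\ge(1-o(1))b\sqrt{k/2}$.

*Step 2.* We show that $m(S_n)\le(9/8+o(1))\,b\sqrt{kn}$.

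Prescribe, for each of the $n$ blocks, whether it lies in $A_1$ or in $A_2$. There are $2^n$ prescriptions. By (2.1), restricting to the best one costs $O(\sqrt n)=o(1)\,b\sqrt{kn}$.

Let $\theta$ be the proportion of blocks assigned to $A_1$. A configuration is then a pair $(\sigma',\sigma'')\in A_1^{\theta n}\times A_2^{(1-\theta)n}$. The overlap of two configurations has the form $x=1-\theta u-(1-\theta)v$, where
$$0\le u\le(1+\varepsilon^2)1_{\{\sigma'\ne\tau'\}},\qquad0\le v\le(\varepsilon+\varepsilon^2)1_{\{\sigma''\ne\tau''\}}.$$
It follows that
$$1-x^2\le(2\theta-\theta^2+2\varepsilon^2)1_{\{\sigma'\ne\tau'\}}+2(1-\theta)(\varepsilon+\varepsilon^2)1_{\{\sigma''\ne\tau''\}}.$$
Compare $H^\zeta$ with the sum of two families of independent Gaussians, indexed by $\sigma'$ and by $\sigma''$. Its expected maximum is at most
$$\big(\theta\sqrt{2-\theta}+1-\theta+o(1)\big)\,b\sqrt{kn},$$
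uniformly in $\theta$. Since $\sqrt{2-\theta}\le1+(1-\theta)/2$, the leading factor is at most $1+\theta(1-\theta)/2\le9/8$.

*Step 3.* Conclusion.

The two steps give
$$\frac{M(S_n)}{\sqrt2\,m(S_n)}\ge\frac89\cdot\frac{1+\sqrt2}2-o(1),$$
and $4(1+\sqrt2)/9>1.07$. ∎
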